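\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\underline{\eta}}
\newcommand{\hi}{\overline{\eta}}

\title{On the Optimal Convergence Rate of Splitting Methods for Structured Variational Inequalities and Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance estimation computes the worst case of a given algorithm. This paper computes the best worst case over all algorithms. We consider problems assembled from any number of monotone operators and convex functions, which are accessed through resolvents or gradients in an arbitrary prescribed order. The error is an ergodic gap, an objective gap or a distance to a solution. We prove that, in large dimension, the best guarantee of any deterministic method is exactly the value of a small explicit semidefinite program. A relaxed proximal point algorithm with a varying metric attains it. The known optimal rates for smooth convex and smooth strongly convex minimization, with their lower bounds, are the scalar cases of the program. We also solve the program for parallel splitting of block variational inequalities and, asymptotically, for cyclic incremental gradient methods. The best cyclic method has a smaller error than the best full gradient method, by a factor that tends to $96/\pi^2$ as the number of summands grows.
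\end{abstract}

\section{Introduction}

The \emph{Proximal Point Algorithm} (PPA) \cite{Mar70,Roc76} underlies many methods for monotone variational inequalities and convex programs. When the operator consists of several pieces, one evaluates the pieces separately, and many of the resulting splitting methods are again relaxed PPAs in a suitable metric \cite{GHY14}. Gu and Yang \cite{GY19} proved that $N+1$ steps of the PPA with relaxation parameter $\lambda\in(0,2)$ give the ergodic factor $1/(2(\lambda N+2))$, and that this analysis is tight. Their result concerns one algorithm. It leaves open the best factor when the algorithm is free, in particular when only the pieces of the operator can be evaluated.

The performance estimation framework \cite{DT14,THG17} analyzes a given method by semidefinite programming. For splitting methods, see \cite{RTBG20,NSJM25,BRT26}. Optimizing the coefficients of the method leads in general to a nonconvex problem \cite{DVR24}, and optimality among all algorithms then needs a separate lower bound. This has been carried out one problem class at a time. Examples are smooth convex minimization \cite{KF16,Dro17}, its strongly convex version \cite{TD23,DT22}, fixed point residuals \cite{PR22}, and the sum of a smooth and a proximable function \cite{JDR23}. The closest general results are those of Drori and Taylor, who obtain methods \cite{DT20} and lower bounds \cite{DT22} from semidefinite programs for a single function, and the convex synthesis of time-invariant gradient methods by Scherer and Ebenbauer \cite{SE21}.

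This paper gives one exact answer for any number of monotone operators and convex functions, any linear coupling with scalar coefficients, and any prescribed order of calls. Theorem~\ref{main} states that a guarantee can be achieved if and only if an explicit system of matrix inequalities is feasible, up to a closure in the case of distances. The size of the system is linear in the number of calls. The methods are only assumed deterministic: they may be nonlinear, use unlimited memory and choose their step sizes adaptively.

The proofs build on several classical ideas. The lower bound uses a resisting oracle \cite{NY83}, the interpolation conditions of \cite{THG17}, and a minimax argument of the kind that proves the extension theorem of Debrunner and Flor \cite{DF64}. Hard instances that depend on the history of a run also appear in \cite{GSW24}. The optimal method keeps a quadratic function nonnegative, as do estimate sequences \cite{Nes04} and $H^\infty$ filters \cite{HSK99}, and it uses averaged query points as in \cite{Gul92}. A semidefinite characterization of query complexity is known for quantum algorithms \cite{BSS03}.

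Section~2 describes the problems and the methods, and Section~3 states the main result. The lower bound is proved in Section~4 and is attained in Section~5. Section~6 derives explicit rates, and Section~7 records the limits of the result.

\section{Structured problems and splitting methods}

For $w=(w_1,\dots,w_r)\in(\R^n)^r$, $b\in\R^r$, $x\in\R^n$ and a symmetric matrix $Q$ of order $r$, write
\[
b^Tw=\sum_l b_lw_l,\qquad Q[w]=\sum_{l,l'}Q_{ll'}\ip{w_l}{w_{l'}},\qquad b\otimes x=(b_1x,\dots,b_rx).
\]

\subsection{Problems and methods}

Fix vectors $b_i\neq0$ and $c_i$ in $\R^r$ for $i=1,\dots,m$. The problem is to find $w$ such that
\begin{equation}\label{P}
v_i\in A_i(u_i),\qquad\text{where } u_i=b_i^Tw,\quad v_i=c_i^Tw,\qquad i=1,\dots,m.
\end{equation}
Each index $i$ is called a block and has one of two types. In a \emph{monotone block}, $A_i$ is an arbitrary maximal monotone operator on $\R^n$. In a \emph{convex block}, $A_i=\partial f_i$ for an arbitrary closed proper convex function $f_i$. The vectors and the types are known. The operators are unknown and form the \emph{instance}.

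A \emph{call} to block $i$ at a point $y$ with step size $\eta>0$ returns the unique pair $(x,a)$ with
\[
a\in A_i(x),\qquad x+\eta a=y.
\]
A convex block also returns $f_i(x)$. The step size must satisfy $\lo_i\le\eta\le\hi_i$, where $\lo_i\in[0,\infty)$ and $\hi_i\in(0,\infty]$ are given and $\lo_i\le\hi_i$. We assume $\hi_i<\infty$ whenever $c_i=0$.

A \emph{schedule} is a list of sets of blocks $I_1,\dots,I_N$ in which every block occurs. At stage $k$, a \emph{method} makes one call to each block in $I_k$. The points and the step sizes are arbitrary functions of the answers from earlier stages, and the output is an arbitrary function of all the answers. Singletons $I_k$ give sequential methods and larger sets give parallel ones. The origin plays the role of the initial point.

\subsection{Performance measures}

Define
\[
D_i(x,w)=\begin{cases}
\sup_{a\in A_i(u_i)}\ip{x-u_i}{a-v_i} & \text{for a monotone block},\\
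f_i(x)-f_i(u_i)-\ip{v_i}{x-u_i} & \text{for a convex block}.
\end{cases}
\]
To include values of smooth functions, each block has a given parameter $\gamma_i\ge0$, which is zero for monotone blocks. Put $e_i=D_i$ if $\gamma_i=0$, and otherwise
\begin{equation}\label{smooth}
e_i(x,w)=\min_y\Bigl\{D_i(y,w)+\frac1{2\gamma_i}\|x-y-\gamma_iv_i\|^2\Bigr\}.
\end{equation}
We study two guarantees, each required for every instance. In the \emph{gap guarantee}, the method outputs $\bar x_1,\dots,\bar x_m$ such that
\begin{equation}\label{G}\tag{G}
\sum_{i=1}^m e_i(\bar x_i,w)\le Q[w]
\end{equation}
for all $w$ for which each $u_i$ lies in the domain of $A_i$ (of $f_i$, for a convex block). In the \emph{distance guarantee}, a matrix $P\succeq0$ is given and the method outputs $\bar w$ such that
\begin{equation}\label{D}\tag{D}
P[\bar w-w]\le Q[w]\qquad\text{for all solutions $w$ of \eqref{P}}.
\end{equation}

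\subsection{Examples}\label{examples}

When $w$ is subject to linear relations below, it is understood to be written in a basis.

\emph{(a) Block variational inequalities.} Let $S$ be a skew-symmetric matrix of order $m$, and take $u_i=w_i$, $v_i=-(Sw)_i$ and $\gamma_i=0$. With $A=A_1\times\dots\times A_m$, problem \eqref{P} is $0\in A(w)+Sw$. For monotone blocks and $Q=\varepsilon I$, guarantee \eqref{G} reads
\[
\ip{\bar x-w}{a+Sw}\le\varepsilon\|w\|^2\qquad\text{for all $w$ and all } a\in A(w).
\]
This is the measure of \cite{GY19}. Convex blocks give the mixed variational inequality gap of \cite{GHY14}.

\emph{(b) Separable programs.} To minimize $\sum f_i(x_i)$ subject to $\sum x_i=0$, take $w=(x_1,\dots,x_m,v)$ with $\sum x_i=0$, and let $u_i=x_i$ and $v_i=v$. The left side of \eqref{G} is the Lagrangian gap $\sum_i(f_i(\bar x_i)-f_i(x_i))-\ip{v}{\sum_i\bar x_i}$.

\emph{(c) Sums of functions.} Let $F=\sum h_i$. If $\gamma_i=0$, let $h_i=f_i$. Otherwise let
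\[
h_i(x)=\min_u\Bigl\{f_i(u)+\frac1{2\gamma_i}\|x-u\|^2\Bigr\},\qquad \lo_i=\hi_i=\gamma_i.
\]
These envelopes are exactly the convex functions with $(1/\gamma_i)$-Lipschitz gradient \cite{BC17}, and a call at $y$ is equivalent to evaluating $h_i(y)$ and $\nabla h_i(y)$. Take $w=(x,u_1,\dots,u_m,v_1,\dots,v_m)$ with $\sum v_i=0$, and with $u_i=x$ if $\gamma_i=0$. Let
\begin{equation}\label{Qsum}
Q[w]=\varepsilon\|x\|^2+\sum_{\gamma_i>0}\frac1{2\gamma_i}\|x-u_i-\gamma_iv_i\|^2 .
\end{equation}
Expanding the squares gives
\[
\sup_{u}\Bigl\{\sum_ie_i(\bar x_i,w)-Q[w]\Bigr\}=\sum_i\bigl(h_i(\bar x_i)-\ip{v_i}{\bar x_i}\bigr)-F(x)-\varepsilon\|x\|^2 .
\]
Hence \eqref{G} says that all the $\bar x_i$ equal one point $\bar x$, and that $F(\bar x)-F(x)\le\varepsilon\|x\|^2$ for all $x$ in the domain of $F$.

\emph{(d) Other operator classes.} For guarantee \eqref{D}, a relation $y\in B(x)$ becomes a block after a linear change of variables. If $B$ is maximal $\mu$-strongly monotone, use $(u,v)=(x,y-\mu x)$. If $B$ is $\beta$-cocoercive, use $(x-\beta y,y)$. If $B$ is $L$-Lipschitz, use $(Lx+y,Lx-y)$. In the last two cases an evaluation of $B$ is a call with step size $\beta$ or $1$, respectively. The gradient of a $\mu$-strongly convex, $L$-smooth function is a convex block with $v=y-\mu x$, $u=x-v/(L-\mu)$ and step size $1/(L-\mu)$.

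\section{Performance estimation over all methods}

Attach to each stage $k$ and block $i$ a weight $\theta_{ki}\ge0$ and a virtual step size $\tau_{ki}>0$, with $\theta_{ki}=0$ for $i\notin I_k$. Let $\Theta_{ki}=\sum_{l\le k}\theta_{li}$. These parameters are \emph{admissible} if
\begin{equation}\label{adm}
\theta_{ki}\max\Bigl\{\frac{\lo_i}{\tau_{ki}},\frac{\tau_{ki}}{\hi_i}\Bigr\}\le
\begin{cases}\theta_{ki}&\text{for a monotone block},\\ \Theta_{ki}&\text{for a convex block}.\end{cases}
\end{equation}
For guarantee \eqref{G}, admissibility also requires $\Theta_{Ni}\le1$, with equality if $\gamma_i=0$. For guarantee \eqref{D}, the totals $\Theta_{Ni}$ are free. Define
\[
J_i=\tfrac12(b_ic_i^T+c_ib_i^T),\qquad H_k=Q-\sum_i\Theta_{ki}J_i,\qquad g_i=(1-\Theta_{Ni})b_i+\gamma_ic_i .
\]
Let $T=\sum_{\gamma_i>0}g_ig_i^T/(2\gamma_i)$ for \eqref{G}, and $T=P$ for \eqref{D}. We call $Q$ \emph{feasible} if some admissible parameters satisfy
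\begin{align}
H_{k-1}&\succeq\sum_{i\in I_k}\frac{\theta_{ki}}{4\tau_{ki}}(b_i+\tau_{ki}c_i)(b_i+\tau_{ki}c_i)^T,\qquad k=1,\dots,N,\label{stage}\\
H_N&\succeq T.\label{last}
\end{align}

\begin{theorem}\label{main}
Fix a schedule, and let $n\ge(N+2)(2m+r)$.
\begin{enumerate}
\item[(i)] A method with guarantee \eqref{G} exists if and only if $Q$ is feasible.
\item[(ii)] If $Q$ is feasible, a method with guarantee \eqref{D} exists. If such a method exists, then $Q+\delta I$ is feasible for every $\delta>0$.
\end{enumerate}
When $Q$ is feasible, Algorithm~\ref{alg} achieves the guarantee in every dimension.
\end{theorem}

Feasibility is a semidefinite condition. Omitting indices, replace each summand in \eqref{stage} by
\begin{equation}\label{sdp}
\tfrac14(p\,bb^T+q\,cc^T)+\tfrac12\theta J,\qquad\text{where } p,q\ge0,\quad \theta^2\le pq,
\end{equation}
and replace the left side of \eqref{adm} by $\max\{\lo p,\,q/\hi\}$. The choice $p=\theta/\tau$, $q=\theta\tau$ recovers the original system. Conversely, if $\theta>0$, then $\tau=\sqrt{q/p}$ satisfies $\theta/\tau\le p$ and $\theta\tau\le q$, and if $\theta=0$ any $\tau$ will do. The two systems are therefore equivalent. A Schur complement makes \eqref{last} linear.

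Thus the optimal factor $\varepsilon$ in \eqref{G} is the value of a semidefinite program with three scalar variables per call. The same holds for \eqref{D} with $Q=\varepsilon Q_0$ and $Q_0\succ0$.

The type of a block enters the system only through \eqref{adm}. Convexity allows a call to imitate a step size that is larger or smaller by the factor $\Theta_{ki}/\theta_{ki}$, and by the theorem it allows nothing more. In particular, when step sizes are unrestricted and all $\gamma_i=0$, convex functions are exactly as hard as general monotone operators.

\section{A lower bound for all methods}\label{lower}

The adversary will reveal a bad point $w$ in orthogonal pieces, one per stage. For each block, it needs to track only one number.

\subsection{An extension lemma}

A \emph{record} of a monotone block is a finite nonempty family of pairs $(x_j,a_j)$ with $\ip{x_j-x_l}{a_j-a_l}\ge0$ for all $j,l$.A record of a convex block is a finite nonempty family of pairs $(x_j,a_j)$, together with numbers $\varphi_j,\psi_j$ such that $\varphi_j+\psi_l\ge\ip{x_j}{a_l}$ for all $j,l$, with equality for $j=l$. These numbers will be the values $f(x_j)$ and $f^*(a_j)$.

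In the two cases, the \emph{margin} of the record at $(u,v)$ is, respectively,
\[
\min_j\ip{x_j-u}{a_j-v}\qquad\text{and}\qquad
\min_j\{\varphi_j-\ip{x_j}{v}\}+\min_l\{\psi_l-\ip{u}{a_l}\}+\ip uv .
\]
If $u',v'$ are orthogonal to $u$, $v$ and all $x_j,a_j$, then passing from $(u,v)$ to $(u+u',v+v')$ adds $\ip{u'}{v'}$ to the margin.

\begin{lemma}\label{ext}
Let a record have margin $\Delta$ at $(u,v)$, and let $y\in\R^n$ and $\eta>0$. Let $u',v'$ be orthogonal to $y$, $u$, $v$ and all $x_j,a_j$. Then the record can be extended by a pair $(x,a)$ with $x+\eta a=y$, so that its margin at $(u+u',v+v')$ is at least
\begin{equation}\label{rec}
\inf_{s,\tau}\Bigl\{(1-s)\bigl(\Delta+\ip{u'}{v'}\bigr)+\frac{s}{4\tau}\|u'+\tau v'\|^2\Bigr\}.
\end{equation}
The infimum is over $s\in(0,1]$, with $\tau=\eta$ for a monotone block and $s\eta\le\tau\le\eta/s$ for a convex block.
\end{lemma}

\begin{proof}
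Subtract $u$ from each $x_j$, $v$ from each $a_j$, $u+\eta v$ from $y$, and $\ip{v}{x_j}$ from each $\varphi_j$. This reduces the claim to the case $u=v=0$. The quantity \eqref{rec} equals $\Gamma+\ip{u'}{v'}$, where
\[
\Gamma=\inf_{s,\tau}\Bigl\{(1-s)\Delta+\frac s{4\tau}\|u'-\tau v'\|^2\Bigr\}\le\Delta .
\]
Throughout, $x=y-\eta a$, so $\ip xa$ is a strongly concave function of $a$.

Let $\bar x,\bar a$ lie in the span of the record and let $s_1,s_2\in[0,1]$. Put $\hat u=(1-s_2)\bar x+s_2u'$ and $\hat v=(1-s_1)\bar a+s_1v'$. By orthogonality,
\begin{align}
\max_a\bigl\{\ip xa-\ip x{\hat v}-\ip{\hat u}a\bigr\}
&=\frac1{4\eta}\|y-\hat u-\eta\hat v\|^2-\ip{\hat u}{\hat v}\notag\\
&\ge\frac1{4\eta}\|s_2u'-\eta s_1v'\|^2-(1-s_1)(1-s_2)\ip{\bar x}{\bar a}.\label{key}
\end{align}

\emph{Monotone block.} Since $\Gamma\le\Delta$, it suffices to make the concave functions
\[
\ip{x-x_j}{a-a_j}\qquad\text{and}\qquad \ip xa-\ip x{v'}-\ip{u'}a-\Gamma
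\]
simultaneously nonnegative. By the minimax theorem, this is possible if every convex combination of them has a nonnegative maximum.

Give weight $s$ to the last function and weights $(1-s)\lambda_j$ to the others, where $\lambda$ is a probability vector. Let $\bar x$, $\bar a$ and $\pi$ be the $\lambda$-averages of $x_j$, $a_j$ and $\ip{x_j}{a_j}$. Then $\pi\ge\Delta$, and monotonicity gives $\ip{\bar x}{\bar a}\le\pi$. By \eqref{key} with $s_1=s_2=s$, the maximum is at least
\[
\frac{s^2}{4\eta}\|u'-\eta v'\|^2-(1-s)^2\pi+(1-s)\pi-s\Gamma
\ge s\Bigl(\frac s{4\eta}\|u'-\eta v'\|^2+(1-s)\Delta-\Gamma\Bigr)\ge0 .
\]

\emph{Convex block.} Let $\varphi_*=\min_j\varphi_j$ and $\psi_*=\min_l\psi_l$, so that $\Delta=\varphi_*+\psi_*$. For $t$ in the nonempty interval $[\Gamma-\psi_*,\varphi_*]$, define
\begin{align*}
\Phi_1&=\max\bigl\{\max_l(\ip x{a_l}-\psi_l),\ \ip x{v'}+t\bigr\},\\
\Phi_2&=\max\bigl\{\max_j(\ip{x_j}a-\varphi_j),\ \ip{u'}a+\Gamma-t\bigr\}.
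\end{align*}
It suffices to find $(a,t)$ with $\ip xa\ge\Phi_1+\Phi_2$. Indeed, we can then write $\ip xa=\varphi+\psi$ with $\varphi\ge\Phi_1$ and $\psi\ge\Phi_2$. This extends the record, and the two minima in its margin at $(u',v')$ are at least $t$ and $\Gamma-t$.

By the minimax theorem, we may replace $\Phi_1$ and $\Phi_2$ by arbitrary convex combinations of their terms. Let $s_1$ and $s_2$ be the weights of the last terms. The remaining weights define an average $(\bar a,\bar\psi)$ of the $(a_l,\psi_l)$ and an average $(\bar x,\bar\varphi)$ of the $(x_j,\varphi_j)$. These satisfy
\[
\ip{\bar x}{\bar a}\le\bar\varphi+\bar\psi,\qquad \bar\varphi\ge\varphi_*,\qquad \bar\psi\ge\psi_* .
\]
Write $W=\|s_2u'-\eta s_1v'\|^2/(4\eta)$. By \eqref{key}, the maximum over $a$ is at least
\begin{align*}
&W+s_1(1-s_2)\bar\varphi+s_2(1-s_1)\bar\psi-s_1t-s_2(\Gamma-t)\\
&\qquad\ge W-s_1s_2\Delta+s_1(\varphi_*-t)+s_2(\psi_*-\Gamma+t).
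\end{align*}
At a suitable endpoint $t$, this equals $W-s_1s_2\Delta+\sigma(\Delta-\Gamma)$, where $\sigma=\max\{s_1,s_2\}$. It is nonnegative if $s_1s_2=0$.

Otherwise put $s=s_1s_2/\sigma^2\in(0,1]$ and $\tau=\eta s_1/s_2\in\{s\eta,\eta/s\}$. Then $W=s_1s_2\|u'-\tau v'\|^2/(4\tau)$. Since $\sigma\ge\sigma^2$, the expression is at least
\[
\sigma^2\Bigl(\frac s{4\tau}\|u'-\tau v'\|^2+(1-s)\Delta-\Gamma\Bigr)\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of necessity in Theorem~\ref{main}}

For guarantee \eqref{G}, the set of feasible $Q$ is closed. To see this, let $Q$ range over a bounded set. In the formulation \eqref{sdp} we have $\theta\le1$. Inequality \eqref{stage} then bounds $p$, since $b\ne0$, and it bounds $q$ if $c\ne0$. If $c=0$, then $q\le\hi<\infty$. So we can pass to limits.

For both guarantees, it therefore suffices to assume that $Q+\delta I$ is infeasible for some $\delta>0$ and to defeat an arbitrary method.

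\medskip\noindent\emph{Step 1: separation.}
Write \eqref{stage} and \eqref{last} as $Q\succeq M_k$ for $k=1,\dots,N+1$, where the $M_k$ depend only on the parameters. Consider the tuples $(Y_1,\dots,Y_{N+1})$ such that $Y_k\succeq M_k$ for all $k$, for some admissible parameters. By \eqref{sdp}, they form a convex set. By assumption, its closure does not contain $(Q,\dots,Q)$. Strict separation gives matrices $X_k\succeq0$ such that
\begin{equation}\label{sep}
\sum_{k=1}^{N+1}\tr(M_kX_k)\ge1+\sum_{k=1}^{N+1}\tr(QX_k)\qquad\text{for all admissible parameters.}
\end{equation}
For guarantee \eqref{G}, the matrix $M_{N+1}$ is bounded. After a small perturbation and a rescaling, we may then assume $X_{N+1}\succ0$.

\medskip\noindent\emph{Step 2: the answers.}
Once the method has announced the calls of stage $k$, choose $w^k\in(\R^n)^r$ with Gram matrix $X_k$. Take its components orthogonal to all query points so far, to all earlier answers, and to the components of $w^1,\dots,w^{k-1}$. Put $u_i^k=b_i^Tw^k$ and $v_i^k=c_i^Tw^k$. Answer the call to block $i$ by Lemma~\ref{ext}, with
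\[
(u,v)=\sum_{l<k}(u_i^l,v_i^l),\qquad (u',v')=(u_i^k,v_i^k).
\]
At the first call to a block there is no record yet. In that case choose the pair that maximizes $\ip{x-u-u'}{a-v-v'}$ subject to $x+\eta a=y$, and take $\varphi=0$ in a convex block. The margin is then at least $\|u'+\eta v'\|^2/(4\eta)$.

After the method has produced its output, choose $w^{N+1}$ in the same way, orthogonal also to the output. The bound on $n$ leaves room for all these choices. Let $w=\sum_kw^k$, so that $Q[w]=\sum_k\tr(QX_k)$.

\medskip\noindent\emph{Step 3: the margins.}
Fix a block and omit its index. From its first call onward, let $\Delta_k$ be the margin after stage $k$ at the point $\sum_{l\le k}(u^l,v^l)$. Let $\delta_k$ be the infimum of
\[
C_k=\sum_{l\le k}\Bigl(\Theta_{l-1}\ip{u^l}{v^l}+\frac{\theta_l}{4\tau_l}\|u^l+\tau_lv^l\|^2\Bigr)
\]
over parameters for the first $k$ stages that satisfy \eqref{adm} and $\Theta_k=1$. We claim that $\Delta_k\ge\delta_k$.

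At the first call, take $\theta_k=1$ and let $\tau_k$ be the step size that the method used. At a stage without a call, both sides change by $\ip{u^k}{v^k}$. At a later call, take any $(s,\tau)$ allowed in Lemma~\ref{ext}. Multiply the earlier weights by $1-s$ and append $\theta_k=s$, $\tau_k=\tau$. This preserves \eqref{adm}, so
\[
\delta_k\le(1-s)\bigl(\delta_{k-1}+\ip{u^k}{v^k}\bigr)+\frac s{4\tau}\|u^k+\tau v^k\|^2 .
\]
Comparison with \eqref{rec} proves the claim by induction.

From now on, let $\Delta_i$ be the final margin of block $i$ at $(u_i,v_i)=(b_i^Tw,c_i^Tw)$. The left side of \eqref{sep} is
\[
\sum_i\Bigl(C_{Ni}+\Theta_{Ni}\ip{u_i^{N+1}}{v_i^{N+1}}\Bigr)+T[w^{N+1}].
\]
Minimize it over the parameters of each block with the totals $\Theta_{Ni}$ fixed. By homogeneity in the weights and by the claim,
\begin{equation}\label{margins}
\sum_i\Theta_{Ni}\Delta_i+T[w^{N+1}]\ge Q[w]+1\qquad\text{for all admissible totals }\Theta_{Ni}.
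\end{equation}

\medskip\noindent\emph{Step 4: the instance.}
For a convex block, put $\varphi_0=\max_l(\ip{u_i}{a_l}-\psi_l)$. Let $f_i$ be the lower convex envelope of the points $(x_j,\varphi_j)$ and $(u_i,\varphi_0)$. It is a closed polyhedral function, equal to $+\infty$ outside the convex hull of $u_i$ and the $x_j$. Each function $\ip{\cdot}{a_l}-\psi_l$ is a minorant of $f_i$. Hence $f_i(x_l)=\varphi_l$, $a_l\in\partial f_i(x_l)$ and $f_i(u_i)=\varphi_0$.

The definition of the margin gives $D_i(x_j,w)\ge\Delta_i$. Consequently, each $y$ in the domain of $f_i$ has a representation
\begin{equation}\label{hull}
y=\Theta x'+(1-\Theta)u_i\qquad\text{with}\qquad D_i(y,w)\ge\Theta\Delta_i,
\end{equation}
where $\Theta\in[0,1]$ and $x'$ is a convex combination of the $x_j$.

\emph{Guarantee \eqref{D}.} Letting one total tend to infinity in \eqref{margins} shows that every $\Delta_i\ge0$. For a convex block, \eqref{hull} then gives $v_i\in\partial f_i(u_i)$. For a monotone block, add $(u_i,v_i)$ to the record and extend it to a maximal monotone operator. This instance reproduces all the answers, and $w$ solves \eqref{P}. Setting all totals to zero in \eqref{margins} gives
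\[
P[\bar w-w]\ge P[w^{N+1}]\ge Q[w]+1,
\]
so \eqref{D} fails.

\emph{Guarantee \eqref{G}.} Here $u'=u_i^{N+1}$ is nonzero, and it is orthogonal to the record and to $\bar x_i$. There are three cases.
\begin{itemize}
\item For a monotone block, put $a=v_i-\Delta_iu'/\|u'\|^2$. Then $\ip{x_j-u_i}{a_j-a}\ge0$ for all $j$. Add $(u_i,a)$ to the record and extend it to a maximal monotone operator. We get $e_i(\bar x_i,w)\ge\ip{\bar x_i-u_i}{a-v_i}=\Delta_i$.
\item For a convex block with $\gamma_i=0$, either $e_i(\bar x_i,w)=+\infty$ or \eqref{hull} applies to $y=\bar x_i$. In the second case, the inner product with $u'$ forces $\Theta=1$. So again $e_i(\bar x_i,w)\ge\Delta_i$.
\item For a convex block with $\gamma_i>0$, apply \eqref{hull} to the minimizer in \eqref{smooth} and project onto the span of the components of $w^{N+1}$. For some $\Theta\in[0,1]$, this gives
\[
e_i(\bar x_i,w)\ge\Theta\Delta_i+\frac1{2\gamma_i}\bigl\|(1-\Theta)u_i^{N+1}+\gamma_iv_i^{N+1}\bigr\|^2 .
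\]
\end{itemize}
The instance reproduces all the answers. Summing over the blocks and using \eqref{margins}, we obtain $\sum_ie_i(\bar x_i,w)\ge Q[w]+1$. So \eqref{G} fails. \qed

\section{Optimal convergence rate}

Fix admissible parameters that satisfy \eqref{stage} and \eqref{last}. Algorithm~\ref{alg} has fixed coefficients and does not use function values. It stores $r+2m$ vectors between stages. Calls with weight zero are skipped.

\begin{algorithm}
\caption{The optimal relaxed PPA}\label{alg}
\smallskip
Start from $z_0=0\in(\R^n)^r$ and $\hat x_i=\hat a_i=0$. For $k=1,\dots,N$, perform two steps.

\smallskip
\textbf{PPA step:} for each $i$ with $\theta_{ki}>0$, let $\tau=\tau_{ki}$ and $y=(b_i+\tau c_i)^Tz_{k-1}$. Let $\eta$ be the allowed step size nearest to $\tau$.
\begin{itemize}
\item If $\tau\ge\eta$, call block $i$ with step size $\eta$ at $\hat x_i+\frac\eta\tau(y-\hat x_i)$, receive $(x,a)$, and set $(\tilde x_{ki},\tilde a_{ki})=(y-\tau a,\,a)$.
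\item If $\tau<\eta$, call block $i$ with step size $\eta$ at $y+(\eta-\tau)\hat a_i$, receive $(x,a)$, and set $(\tilde x_{ki},\tilde a_{ki})=(x,\,(y-x)/\tau)$.
\end{itemize}
With $s=\theta_{ki}/\Theta_{ki}$, replace $(\hat x_i,\hat a_i)$ by $(1-s)(\hat x_i,\hat a_i)+s(\tilde x_{ki},\tilde a_{ki})$.

\smallskip
\textbf{Relaxation step:} choose $z_k$ such that
\begin{equation}\label{relax}
H_k(z_k-z_{k-1})=\sum_i\frac{\theta_{ki}}{2\tau_{ki}}(b_i-\tau_{ki}c_i)\otimes(\tilde x_{ki}-b_i^Tz_{k-1}).
\end{equation}
\textbf{Output:} for \eqref{D}, take $\bar w=z_N$. For \eqref{G}, take $\bar x_i=\hat x_i$ if $\gamma_i=0$, and $\bar x_i=\Theta_{Ni}\hat x_i+g_i^Tz_N$ otherwise.
\end{algorithm}

\begin{lemma}\label{regret}
At the end of Algorithm~\ref{alg}, each block with $\Theta_{Ni}>0$ satisfies
\[
\Theta_{Ni}D_i(\hat x_i,w)\le R_i(w):=\sum_k\theta_{ki}\ip{\tilde x_{ki}-u_i}{\tilde a_{ki}-v_i}
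\]
for all $w$ as in \eqref{G}.
\end{lemma}

\begin{proof}
For a monotone block, \eqref{adm} gives $\tau=\eta$. Hence $\tilde a_{ki}\in A_i(\tilde x_{ki})$, and the claim follows from monotonicity.

For a convex block, omit the index $i$. We show that after each stage
\begin{equation}\label{inv}
\Theta_k\bigl(f(\hat x)+f^*(\hat a)\bigr)\le\sum_{l\le k}\theta_l\ip{\tilde x_l}{\tilde a_l}.
\end{equation}
At the first call with positive weight, $s=1$ and $\tau=\eta$, so \eqref{inv} is Fenchel's equality.

At a later call, suppose first that $\tau\ge\eta$. By \eqref{adm}, $\rho=\eta/\tau$ lies in $[s,1]$. The construction gives $x=(1-\rho)\hat x+\rho\tilde x$ and $\tilde a=a$. The affine function $\ip{\cdot}{a}-f^*(a)$ is a minorant of $f$ that is exact at $x$. Therefore
\[
f(x)\le(1-\rho)f(\hat x)+\rho\bigl(\ip{\tilde x}{\tilde a}-f^*(\tilde a)\bigr).
\]
The new average is $\hat x^+=(1-s/\rho)\hat x+(s/\rho)x$. By convexity,
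\[
f(\hat x^+)\le(1-s)f(\hat x)+s\bigl(\ip{\tilde x}{\tilde a}-f^*(\tilde a)\bigr),\qquad
f^*(\hat a^+)\le(1-s)f^*(\hat a)+sf^*(\tilde a).
\]
Adding these inequalities proves \eqref{inv} at the new stage. If $\tau<\eta$, then $\rho=\tau/\eta\in[s,1]$, $a=(1-\rho)\hat a+\rho\tilde a$ and $\tilde x=x$. The same argument applies with $f$ and $f^*$ exchanged.

The lemma follows from \eqref{inv} and $f^*(\hat a)\ge\ip{u}{\hat a}-f(u)$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Consider the quadratic functions
\[
\Psi_k(w)=Q[w]-\sum_{l\le k}\sum_i\theta_{li}\ip{\tilde x_{li}-u_i}{\tilde a_{li}-v_i},
\]
whose quadratic parts are $H_k[w]$. We show by induction that $\Psi_k\ge0$ and that $z_k$ minimizes $\Psi_k$. This holds for $k=0$, since \eqref{stage} gives $Q\succeq0$.

Assume it holds for $k-1$. Then $\Psi_{k-1}(w)\ge H_{k-1}[w-z_{k-1}]$. In both cases of the PPA step,
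\[
\tilde x_{ki}+\tau_{ki}\tilde a_{ki}=(b_i+\tau_{ki}c_i)^Tz_{k-1}.
\]
The inequality $\ip{x}{a}\le\|x+\tau a\|^2/(4\tau)$ therefore gives
\[
\ip{\tilde x_{ki}-u_i}{\tilde a_{ki}-v_i}\le\frac1{4\tau_{ki}}\bigl\|(b_i+\tau_{ki}c_i)^T(z_{k-1}-w)\bigr\|^2 .
\]
By \eqref{stage}, it follows that $\Psi_k\ge0$. A nonnegative quadratic function attains its minimum, and \eqref{relax} is the equation $\nabla\Psi_k(z_k)=0$. So \eqref{relax} is solvable and the induction is complete.

By \eqref{last}, we conclude that
\begin{equation}\label{final}
\sum_iR_i(w)+T[z_N-w]\le Q[w]\qquad\text{for all }w.
\end{equation}
If $w$ solves \eqref{P}, then $D_i\ge0$. Lemma~\ref{regret} gives $R_i(w)\ge0$, and \eqref{D} follows.

For \eqref{G}, Lemma~\ref{regret} gives $e_i(\bar x_i,w)\le R_i(w)$ if $\gamma_i=0$. If $\gamma_i>0$, insert $y=\Theta_{Ni}\hat x_i+(1-\Theta_{Ni})u_i$ in \eqref{smooth}. By convexity and Lemma~\ref{regret},
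\[
e_i(\bar x_i,w)\le R_i(w)+\frac1{2\gamma_i}\|g_i^T(z_N-w)\|^2 .
\]
Summing over $i$ and using \eqref{final} proves \eqref{G}.
\end{proof}

\section{Explicit rates}

\subsection{Block variational inequalities}

\begin{corollary}
In Example~\ref{examples}(a), let every block be called at each of $N$ stages. For monotone blocks with step sizes in $(0,\hi]$, where $\hi<\infty$, the optimal factor is
\[
\frac1{4N}\min_{0<\eta\le\hi}\Bigl(\frac1\eta+\eta\|S\|^2\Bigr).
\]
If the step sizes are unrestricted and $S$ has no zero row, it is $\|S\|/(2N)$ for blocks of any types.
\end{corollary}

\begin{proof}
Take $\theta_{ki}=1/N$ and $\tau_{ki}=\eta$. Since $\sum_iJ_i=0$, the system reduces to $\varepsilon I\succeq(I+\eta^2S^TS)/(4\eta N)$.

Conversely, let $X$ be the orthogonal projector onto the leading eigenspace of $S^TS$. It commutes with $S$, so $b_i^TXc_i=0$ and $c_i^TXc_i=\|S\|^2X_{ii}$. Pairing \eqref{stage} with $X$ gives
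\[
\varepsilon\tr X\ge\frac14\sum_i\theta_{ki}X_{ii}\Bigl(\frac1{\tau_{ki}}+\tau_{ki}\|S\|^2\Bigr).
\]
Now sum over $k$ and use $\Theta_{Ni}=1$.
\end{proof}

For $m=1$, $S=0$ and $\hi=1$, Algorithm~\ref{alg} is the relaxed PPA with $\lambda=2$. With $N+1$ calls its factor is $1/(4(N+1))$. Thus the limit as $\lambda\to2$ of the factor in \cite{GY19} is optimal among all methods for maximal monotone operators.

\subsection{Two known rates}

Let $m=r=1$ and consider one convex block, so that the inequalities are scalar.

For an $L$-smooth convex function, take $b=1$, $c=0$, $\gamma=\eta=1/L$ and $Q=\varepsilon$. The system becomes
\[
L\theta_k^2\le4\varepsilon\Theta_k,\qquad L(1-\Theta_N)^2\le2\varepsilon .
\]
Define $t_k\ge0$ by $t_0=0$ and $t_k^2=t_{k-1}^2+t_k$, taking the positive root. The largest weights allowed by the first condition are $\Theta_k=4\varepsilon t_k^2/L$, and the optimal factor is
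\[
\varepsilon=\frac{2L}{\bigl(1+\sqrt{1+8t_N^2}\bigr)^2}.
\]
The bad point of Section~\ref{lower} is a minimizer here, because \eqref{margins} gives $\Delta_1>0$. This recovers the rate of Kim and Fessler \cite{KF16} and the lower bound of Drori \cite{Dro17}.

For a $\mu$-strongly convex, $L$-smooth function, put $\varrho=\mu/L<1$. Example~\ref{examples}(d) gives $b=1/(1-\varrho)$ and $c=-\mu$. Take $P=1$ and $Q=\varepsilon$, and write $\Theta_k=\varepsilon(1-\varrho)B_k/L$. After optimizing $\tau_k$, the system becomes
\[
(1-\varrho)\sqrt{B_k}\le\sqrt{1+B_{k-1}}+\sqrt{1+\varrho B_{k-1}},\qquad \varepsilon(1+\varrho B_N)\ge1 .
\]
This recovers the exact rate of Taylor and Drori \cite{TD23,DT22}.

\subsection{Cyclic incremental gradient methods}

Let $F=h_1+\dots+h_m$, where each $h_i$ is convex and $L$-smooth. A cyclic method makes $N$ passes, and in each pass it evaluates $h_1,\dots,h_m$ and their gradients in turn, at points of its choice. Let $\varepsilon_m(N)$ be the least $\varepsilon$ such that some cyclic method guarantees, in every dimension,
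\[
F(\bar x)-F(x)\le\varepsilon\|x\|^2\qquad\text{for all }x.
\]
The order $mL/N^2$ is known to be optimal for deterministic methods \cite{WS16}. A cyclic method that improves on unaccelerated gradient descent was given in \cite{MGR18}. The next theorem determines the constant.

\begin{theorem}\label{cyclic}
For every $m\ge1$,
\[
\lim_{N\to\infty}N^2\varepsilon_m(N)=L\kappa_m^2,\qquad
\kappa_m=\int_0^1\sqrt{1+\frac{(m-1)(m-2)}{6m(2-s^2)}}\;ds .
\]
\end{theorem}

The case of one summand shows that the best method with $N$ evaluations of $F$ and $\nabla F$ has the asymptotic factor $mL/N^2$. Since $\kappa_2=1$, alternating between two summands halves this error at the same cost. As $m\to\infty$, we have $\kappa_m^2/m\to\frac16(\pi/4)^2$, so the gain tends to $96/\pi^2\approx9.73$.

\begin{proof}
Scale to $L=1$ and use Example~\ref{examples}(c) with $K=mN$ stages. Let $\alpha_k$ be the total weight, after stage $k$, of the block called at that stage, and let $\alpha_k=0$ for $k\le0$. Then $\theta_k=\alpha_k-\alpha_{k-m}$.

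At stage $k$, label the called block by $0$. Label by $l=1,\dots,m-1$ the block whose weight is $\lambda_l=\alpha_{k-m+l}$, and put $\lambda_0=\alpha_k-\theta_k/2$. Substitute $u_l=x-v_l-d_l$ in \eqref{Qsum}. Then \eqref{stage} says that
\begin{equation}\label{cyc}
\varepsilon x^2+\sum_l\Bigl(\frac{d_l^2}2+\lambda_lv_l(v_l+d_l-x)\Bigr)\ge\frac{\theta_k}{4\tau_k}(x-v_0-d_0)^2+\frac{\theta_k\tau_k}4v_0^2
\end{equation}
for all real $x,d_l,v_l$ with $\sum v_l=0$. Condition \eqref{adm} is $\theta_k\max\{\tau_k,1/\tau_k\}\le\alpha_k$.

Define $\sigma_0=0$ and $\sigma_l=l/m-1/2$ for $l\ge1$. Then
\[
\sum_l\sigma_l=0,\qquad \nu:=\sum_l\sigma_l^2=\sum_l\frac lm\sigma_l=\frac{(m-1)(m-2)}{12m}.
\]

\emph{Lower bound.} Suppose that the system is feasible along a sequence with $N^2\varepsilon\to E<\infty$. With $x=1$ and $d_l=-\lambda_lv_l$, the left side of \eqref{cyc} is
\[
\varepsilon+\sum_l\bigl(\chi(\lambda_l)v_l^2-\lambda_lv_l\bigr),\qquad \chi(\lambda)=\lambda-\lambda^2/2\le1/2 .
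\]
Taking $v=0$ gives $\theta_k\le2\sqrt\varepsilon$. Taking two opposite nonzero entries in $v$ gives $|\lambda_l-\lambda_{l'}|\le2\sqrt\varepsilon$. Hence $|\alpha_k-\alpha_{k-1}|\le3\sqrt\varepsilon$. Moreover, \eqref{last} with $v=d=0$ gives $(1-\alpha_K)^2\le2\varepsilon$.

Along a subsequence, the linear interpolants of $k/K\mapsto\alpha_k$ therefore converge uniformly to a nondecreasing Lipschitz function $\alpha$ with $\alpha(0)=0$ and $\alpha(1)=1$.

For real $t_1,t_2$, take $v_l=t_2\sigma_l/N$. Admissibility gives $\theta_k/(4\tau_k)\ge t_1\theta_k/N-t_1^2\alpha_k/N^2$. So \eqref{cyc} yields
\[
N^2\varepsilon\ge Nt_1(\alpha_k-\alpha_{k-m})+Nt_2\sum_l\sigma_l\alpha_{k-m+l}-t_1^2\alpha_k-t_2^2\sum_l\sigma_l^2\chi(\alpha_{k-m+l}).
\]
Divide by $K$ and sum over $s_0<k/K\le s_1$. The first two terms telescope, and in the limit
\[
E(s_1-s_0)\ge(t_1+\nu t_2)\bigl(\alpha(s_1)-\alpha(s_0)\bigr)-\int_{s_0}^{s_1}\bigl(t_1^2\alpha+\nu t_2^2\chi(\alpha)\bigr)\,ds .
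\]
Differentiate and optimize over $t_1,t_2$. Almost everywhere on $\{\alpha>0\}$, this gives
\[
E\ge\frac{(\alpha')^2}{4\alpha}\Bigl(1+\frac{2\nu}{2-\alpha}\Bigr).
\]
Taking square roots and integrating gives $\sqrt E\ge\kappa_m$.

\emph{Upper bound.} Let $E>\kappa_m^2$ and $\varepsilon=E/N^2$. By the definition of $\kappa_m$, there is a nondecreasing $C^1$ function $\phi$ on $[0,1]$, equal to $s^2$ near $0$ and to $1$ near $1$, such that
\begin{equation}\label{phi}
(\phi')^2\Bigl(1+\frac{2\nu}{2-\phi^2}\Bigr)<E .
\end{equation}
Take $\alpha_k=\phi(k/K)^2$ for $k\ge1$, and $\tau_k=\alpha_k/\theta_k$ when $\theta_k>0$. These parameters are admissible. For large $N$, all totals equal $1$, and \eqref{last} reduces to $\varepsilon x^2+\frac12\sum(d_l+v_l)^2\ge0$. It remains to check \eqref{stage}.

First let $k\le N^{1/3}$. Then $m\alpha_k\le\varepsilon\le1/2$ for large $N$. The right side of \eqref{stage} is
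\[
\frac{\bigl(\theta_k(x-d_0)+\alpha_{k-m}v_0\bigr)^2}{4\alpha_k}\le\frac{\theta_k}4(x-d_0)^2+\frac{\alpha_{k-m}}4v_0^2 .
\]
Use $\frac34v^2-v(x-d)\ge-\frac13(x-d)^2$ in each block. The difference of the two sides of \eqref{stage} is then at least
\[
\varepsilon x^2+\frac12\sum_ld_l^2-\frac{\alpha_k}3\sum_l(x-d_l)^2\ge0 .
\]

Now let $k>N^{1/3}$, and evaluate $\phi$ and $\phi'$ at $k/K$. Uniformly in $k$,
\[
\frac{\alpha_{k-m}}{\alpha_k}=1+o(1),\qquad \frac{N\theta_k}{\phi}=2\phi'+o(1),\qquad \frac{N(\lambda_l-\lambda_0)}{\phi}=2\phi'\sigma_l+o(1).
\]
Substitute $x=N\tilde x$ and $v_l=\tilde v_l/\phi$ in \eqref{cyc}, and use $\sum v_l=0$. Up to $o(1)$ changes in its coefficients, the difference of the two sides is at least
\[
\bigl(E-(\phi')^2\bigr)\tilde x^2+\sum_l\Bigl(\frac{(d_l+\phi\tilde v_l)^2}2+\Bigl(1-\frac{\phi^2}2\Bigr)\tilde v_l^2-2\phi'\sigma_l\tilde v_l\tilde x\Bigr)-\frac{\tilde v_0^2}4 .
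\]
This form is uniformly positive definite, by \eqref{phi} and because $\sigma_0=0$ and $1-\phi^2/2\ge1/2$. So the system is feasible for large $N$, and Theorem~\ref{main} completes the proof.
\end{proof}

\section{Concluding remarks}

For problems assembled from monotone operators and convex functions, one small semidefinite program gives both the optimal method and the matching lower bound. Its primal variables are the weights and step sizes of a relaxed PPA. Its dual variables are the Gram matrices of the pieces of the bad point that the adversary reveals at each stage.

The result has several limits. The schedule is arbitrary but is fixed before the run, and the lower bound concerns deterministic methods in large dimension. Randomly chosen calls can be faster by more than a constant factor \cite{WS16}. Each block belongs to a single class, so an operator known to be both monotone and Lipschitz is not covered, and neither is an unknown linear coupling operator. Finally, the theorem does not treat residual or gradient norm guarantees. We do not know whether these admit a similar exact description.

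\end{document}
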